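# A SHORT CONVERGENCE PROOF FOR A SELF-ADAPTIVE SPLIT EQUALITY METHOD UNDER A STEP SIZE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bnouhachem (2024) stated a strong convergence theorem for a self-adaptive method for a split equality problem involving equilibrium problems, nonexpansive semigroups, and variational inequalities with uniformly continuous monotone operators. We show that the statement is false as printed, and we give a short proof of a corrected version. Under the original hypotheses, the iterates converge strongly to the solution nearest to the anchor, provided that the anchoring weights $\alpha_n$ and the step sizes $\lambda_n,\rho_n$ satisfy $\alpha_n=o(\min\{\lambda_n,\rho_n\}^2)$. This condition is weaker than the positive lower bound on the step sizes used in the original proof, and it is automatic for Lipschitz operators. An example shows that $o$ cannot be replaced by $O$. The proof rests on one recursive inequality and one passage to a weak limit, and it needs no preliminary bound on the iterates.

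**Keywords.** Equilibrium problem; Halpern iteration; Nonexpansive semigroup; Split equality problem; Variational inequality.

**2020 Mathematics Subject Classification.** 47J25, 65K15, 90C30.

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$. The equilibrium problem for $\Phi:C\times C\to\mathbb R$ has the solution set
$$EP(\Phi)=\{x\in C:\ \Phi(x,y)\ge0\ \text{ for all } y\in C\}.$$
The choice $\Phi(x,y)=\langle Fx,y-x\rangle$ gives the variational inequality for an operator $F$, whose solution set is written $VI(C,F)$.

A nonexpansive semigroup on $H$ is a family $\Gamma=\{T(t):t\ge0\}$ of nonexpansive self-maps with continuous orbits such that $T(0)=I$ and $T(s+t)=T(s)T(t)$. Its set of common fixed points, $\mathrm{Fix}(\Gamma)$, is closed and convex. The semigroup is uniformly asymptotically regular (u.a.r.) if, for each $h>0$, we have $T(h)T(t)x-T(t)x\to0$ as $t\to\infty$, uniformly on bounded sets.

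Moudafi's split equality problem [10] couples constraints on two variables through a linear equation $A_1x=A_2y$. Latif and Eslamian [8] treated the case in which each variable must solve an equilibrium problem, a Lipschitz monotone variational inequality, and a fixed point problem for a u.a.r. semigroup. Bnouhachem [5] proposed a method for the same problem with uniformly continuous operators. It is reproduced as Algorithm 3.1 below, and it combines Halpern's anchoring [7], Tseng's step [13], and the step size rule of Liu and Yang [9].

Let $E_1,E_2$ be the constraint sets of the two variables, $\Omega$ the solution set of the coupled problem, and $(\vartheta,\zeta)$ the anchor. Theorem 4.1 of [5] asserts strong convergence to $(P_{E_1}\vartheta,P_{E_2}\zeta)\in\Omega$. This statement cannot be proved as printed, because it fails in two ways.

1. The proof in [5] takes for granted that $(P_{E_1}\vartheta,P_{E_2}\zeta)\in\Omega$. This pair need not satisfy the coupling equation (Example 5.1).
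2. That proof uses positive limits of the step sizes $\lambda_n,\rho_n$. These come from [5, Lemma 2.4], which assumes Lipschitz continuity. Under uniform continuity alone, the step sizes can tend to zero and the iterates can fail to converge (Example 5.2).

We keep the algorithm and the hypotheses of [5], add the condition $\alpha_n=o(\min\{\lambda_n,\rho_n\}^2)$, and prove convergence to $P_\Omega(\vartheta,\zeta)$. Whenever the two facts used in [5] do hold, this gives exactly the conclusion stated there. It also covers runs in which the step sizes tend to zero.

The argument in [5] first bounds all the sequences and then verifies the subsequence criterion of Saejung and Yotkaew [11]. The argument in [8] separates two cases. Shorter proofs for related Halpern schemes, such as those in [1], delegate the convergence argument to a general theorem on strongly quasinonexpansive sequences [2]. We use none of these tools. Instead, we keep the negative term containing the distance from the new iterate to the anchor, which the estimate in [5] discards. At an index where the resulting recursion is unfavorable, the iterate has small residuals and is closer to the anchor than $\Omega$ is, by a fixed margin. Weak compactness of a ball then shows that there are only finitely many such indices.

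Several ingredients are known. The product space formulation is standard. The view of Tseng's step as an inexact resolvent is due to Solodov and Svaiter [12]. Wang, Liu, and Yang [16, Lemma 4.2] showed, for the method without an anchor, that the step size rule causes only a summable error under uniform continuity. Placing the residual divided by $\alpha_n$ in the recursion is a device that we recall from Wang and Xu [15], and the last scalar step is that of Xu's lemma [17]. Comparing distances to the anchor by weak lower semicontinuity is familiar from Haugazeau-type methods [3]. We prove everything we need from these works.

## 2. Preliminaries

**Assumption 2.1.** [4] The bifunction $f:C\times C\to\mathbb R$ satisfies, for all $x,y,w\in C$:

(i) $f(x,x)=0$;

(ii) $f(x,y)+f(y,x)\le0$;

(iii) $\limsup_{t\downarrow0}f(tw+(1-t)x,y)\le f(x,y)$;

(iv) $f(x,\cdot)$ is convex and lower semicontinuous.

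Under this assumption, for each $r>0$ and $z\in H$ there is exactly one point $b=T_r^fz\in C$ such that
$$r f(b,y)+\langle y-b,b-z\rangle\ge0\quad\text{for all }y\in C; \tag{2.1}$$
see [4, 6]. This fact serves only to define the algorithm.

**Lemma 2.1** (Minty's lemma). *Under Assumption 2.1, $EP(f)=\{x\in C: f(y,x)\le0\text{ for all }y\in C\}$. In particular, $EP(f)$ is closed and convex.*

*Proof.* The inclusion $\subset$ follows from (ii). Let $x$ belong to the right-hand side, let $y\in C$, and put $y_t=ty+(1-t)x$ for $0<t<1$. Then
$$0=f(y_t,y_t)\le tf(y_t,y)+(1-t)f(y_t,x)\le tf(y_t,y),$$
and (iii) gives $f(x,y)\ge0$. □

If $F$ is monotone and continuous on $C$, the lemma applies to $f(x,y)=\langle Fx,y-x\rangle$. If $F$ is uniformly continuous on $C$, there is $K>0$ such that
$$\|Fu-Fb\|\le K\|u-b\|+1\quad\text{for all }u,b\in C \tag{2.2}$$
(cf. [14]). To see this, choose $K$ so that $F$ changes by at most $1$ over distances at most $1/K$, and cut the segment $[u,b]$ into $\lceil K\|u-b\|\rceil$ equal pieces.

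We also use two identities, both obtained by expanding squares. The first is
$$2\langle b-v,u-x\rangle=\|b-x\|^2-\|v-x\|^2-\|b-u\|^2+\|u-v\|^2. \tag{2.3}$$
The second holds for a convex combination $g=\sum_i\eta_ig_i$:
$$\|g-x\|^2=\sum_i\eta_i\big(\|g_i-x\|^2-\|g_i-g\|^2\big). \tag{2.4}$$

## 3. The Method

The following standing hypotheses are those of [5]. The spaces $H_1,H_2,H_3$ are real Hilbert spaces, the sets $C\subset H_1$ and $Q\subset H_2$ are nonempty, closed, and convex, and $A_i:H_i\to H_3$ $(i=1,2)$ are bounded linear operators. The operators $F$ and $G$ are monotone and uniformly continuous on $C$ and $Q$, respectively. The bifunctions $\Phi$ on $C$ and $\Psi$ on $Q$ satisfy Assumption 2.1. The families $\Gamma=\{T_1(t)\}$ and $\Upsilon=\{T_2(t)\}$ are u.a.r. nonexpansive semigroups on $H_1$ and $H_2$. Put
$$E_1=\mathrm{Fix}(\Gamma)\cap VI(C,F)\cap EP(\Phi),\qquad E_2=\mathrm{Fix}(\Upsilon)\cap VI(Q,G)\cap EP(\Psi).$$
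On the Hilbert space $H_1\times H_2$, define $A(x,y)=A_1x-A_2y$. The solution set
$$\Omega=(E_1\times E_2)\cap\ker A$$
is assumed nonempty. It is closed and convex by Lemma 2.1. The parameters are nonnegative and satisfy:

(a) $\alpha_n+\beta_n+\delta_n=1$ and $\liminf\beta_n\delta_n>0$;

(b) $r_n\to\infty$ and $\iota_n\to\infty$;

(c) $0<\alpha_n<\frac12$, $\alpha_n\to0$, and $\sum\alpha_n=\infty$;

(d) $r_{n,i}>0$ and $\liminf_n r_{n,i}>0$ for $i=1,2$;

(e) $\sum\tau_n<\infty$ and $\sum\mu_n<\infty$.

**Algorithm 3.1.** [5]

**Step 0.** Fix a starting point $p_0=(x_0,y_0)$ and an anchor $a=(\vartheta,\zeta)$ in $H_1\times H_2$. Fix $\chi_1,\chi_2\in(0,1)$, $\gamma,\lambda_0,\rho_0>0$, and a small $\varepsilon>0$. For $n=0,1,\dots$, perform Steps 1–3.

**Step 1.** Given $p_n=(x_n,y_n)$, put $q_n=(z_n,w_n)=p_n-\gamma_nA^*Ap_n$. Here $\gamma_n=\gamma$ if $Ap_n=0$, and otherwise
$$\varepsilon<\gamma_n<\frac{2\|Ap_n\|^2}{\|A^*Ap_n\|^2}-\varepsilon .$$

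**Step 2.** Put
$$\begin{aligned}
&b_n=T^\Phi_{r_{n,1}}z_n,\qquad u_n=P_C(b_n-\lambda_nFb_n),\qquad v_n=u_n-\lambda_n(Fu_n-Fb_n),\\
&x_{n+1}=\alpha_n\vartheta+\beta_nv_n+\delta_nT_1(r_n)v_n,\qquad
\lambda_{n+1}=\min\Big\{\frac{\chi_1\|u_n-b_n\|}{\|Fu_n-Fb_n\|},\ \lambda_n+\tau_n\Big\}.
\end{aligned}$$

**Step 3.** Put
$$\begin{aligned}
&c_n=T^\Psi_{r_{n,2}}w_n,\qquad s_n=P_Q(c_n-\rho_nGc_n),\qquad t_n=s_n-\rho_n(Gs_n-Gc_n),\\
&y_{n+1}=\alpha_n\zeta+\beta_nt_n+\delta_nT_2(\iota_n)t_n,\qquad
\rho_{n+1}=\min\Big\{\frac{\chi_2\|s_n-c_n\|}{\|Gs_n-Gc_n\|},\ \rho_n+\mu_n\Big\}.
\end{aligned}$$

In Steps 2 and 3, a quotient with zero denominator is read as $+\infty$. All step sizes are positive. Our one additional hypothesis is

(f) $\alpha_n/\lambda_n^2\to0$ and $\alpha_n/\rho_n^2\to0$.

**Remark 3.1.** Condition (f) follows from (c) whenever the step sizes are bounded away from zero. In particular, it is automatic when $F$ and $G$ are Lipschitz. Indeed, if $L>0$ is a Lipschitz constant for both, induction gives $\lambda_n\ge\min\{\lambda_0,\chi_1/L\}$ and $\rho_n\ge\min\{\rho_0,\chi_2/L\}$.

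Steps 2 and 3 have the same form, so it suffices to study Step 2. Write $m_n=T_1(r_n)v_n$ and define
$$\begin{aligned}
d_n&=\|z_n-b_n\|^2+\|b_n-u_n\|^2+\|u_n-v_n\|^2+\|v_n-x_{n+1}\|^2+\|x_{n+1}-m_n\|^2,\\
\sigma_n&=\lambda_n+\tau_n-\lambda_{n+1}\ge0 .
\end{aligned}$$
Telescoping gives $\sum\sigma_n\le\lambda_0+\sum\tau_n<\infty$. Fix $\kappa$ with
$$0<\kappa<\min\Big\{\frac{1-\chi_1}4,\ \frac{1-\chi_2}4,\ \liminf\beta_n\delta_n\Big\}.$$

For every $x\in C$, we have
$$r_{n,1}\Phi(x,b_n)\le\langle z_n-b_n,b_n-x\rangle,\qquad
\lambda_n\langle Fx,u_n-x\rangle\le\langle b_n-v_n,u_n-x\rangle. \tag{3.1}$$
The first inequality follows from (2.1) and Assumption 2.1(ii). For the second, the projection defining $u_n$ gives
$$0\le\langle b_n-\lambda_nFb_n-u_n,u_n-x\rangle=\langle b_n-v_n-\lambda_nFu_n,u_n-x\rangle,$$
and monotonicity gives $\langle Fu_n,u_n-x\rangle\ge\langle Fx,u_n-x\rangle$.

**Lemma 3.1.** *Let $\bar x\in E_1$. For all large $n$,*
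$$\|x_{n+1}-\bar x\|^2\le(1-\alpha_n)\|z_n-\bar x\|^2+\alpha_n\big(\|\vartheta-\bar x\|^2-\|\vartheta-x_{n+1}\|^2\big)-\kappa d_n+\sigma_n .$$

*Proof.* Since $\lambda_n\le\lambda_{n+1}+\sigma_n$, the step size rule and (2.2) give
$$\|u_n-v_n\|=\lambda_n\|Fu_n-Fb_n\|\le(\chi_1+K\sigma_n)\|b_n-u_n\|+\sigma_n .$$
As $(\chi_1+K\sigma_n)^2+\sigma_n\to\chi_1^2<\chi_1$, the Cauchy–Schwarz inequality yields $\|u_n-v_n\|^2\le\chi_1(\|b_n-u_n\|^2+\sigma_n)$ for large $n$. Hence
$$\|b_n-u_n\|^2+\sigma_n-\|u_n-v_n\|^2\ge(1-\chi_1)\big(\|b_n-u_n\|^2+\sigma_n\big)\ge2\kappa\big(\|b_n-u_n\|^2+\|u_n-v_n\|^2\big).$$
At $x=\bar x$, both left-hand sides in (3.1) are nonnegative. Expanding the right-hand sides by (2.3) and adding, we get
$$\begin{aligned}
\|v_n-\bar x\|^2&\le\|z_n-\bar x\|^2-\|z_n-b_n\|^2-\|b_n-u_n\|^2+\|u_n-v_n\|^2\\
&\le\|z_n-\bar x\|^2-2\kappa\big(\|z_n-b_n\|^2+\|b_n-u_n\|^2+\|u_n-v_n\|^2\big)+\sigma_n .
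\end{aligned}$$
By (2.4) and $\|m_n-\bar x\|\le\|v_n-\bar x\|$,
$$\begin{aligned}
\|x_{n+1}-\bar x\|^2\le{}&(1-\alpha_n)\|v_n-\bar x\|^2+\alpha_n\big(\|\vartheta-\bar x\|^2-\|\vartheta-x_{n+1}\|^2\big)\\
&-\beta_n\|v_n-x_{n+1}\|^2-\delta_n\|x_{n+1}-m_n\|^2 .
\end{aligned}$$
The last two estimates give the claim, because $\frac12<1-\alpha_n<1$ and $\beta_n,\delta_n\ge\kappa$ for large $n$. □

**Lemma 3.2.** *Assume (f). If $x_{n+1}\rightharpoonup\hat x$ and $d_n=O(\alpha_n)$ along an infinite set of indices $n$, then $\hat x\in E_1$.*

*Proof.* All limits are taken along the given indices. The points $z_n,b_n,u_n,v_n,m_n$ lie within $O(\sqrt{\alpha_n})$ of $x_{n+1}$. They are therefore bounded and converge weakly to $\hat x$. In particular, $\hat x\in C$.

By (d) and (f), we have $(z_n-b_n)/r_{n,1}\to0$ and $(b_n-v_n)/\lambda_n\to0$. Divide the inequalities (3.1) by $r_{n,1}$ and $\lambda_n$, respectively, and pass to the limit. Since $\Phi(x,\cdot)$ is weakly lower semicontinuous, we obtain
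$$\Phi(x,\hat x)\le0\quad\text{and}\quad\langle Fx,\hat x-x\rangle\le0\quad\text{for all }x\in C.$$
Lemma 2.1 gives $\hat x\in EP(\Phi)\cap VI(C,F)$.

We finish with the usual demiclosedness argument. Let $T=T_1(h)$ with $h>0$. The u.a.r. property and (b) give $Tm_n-m_n\to0$, so $\|m_n-T\hat x\|\le\|m_n-\hat x\|+o(1)$. Consequently,
$$\|\hat x-T\hat x\|^2=\|m_n-T\hat x\|^2-\|m_n-\hat x\|^2-2\langle m_n-\hat x,\hat x-T\hat x\rangle\le o(1).$$
Thus $\hat x\in\mathrm{Fix}(\Gamma)$. □

## 4. Convergence Analysis

**Theorem 4.1.** *Assume the standing hypotheses of Section 3, including (a)–(e), and condition (f). Then the sequence $\{(x_n,y_n)\}$ of Algorithm 3.1 converges strongly to $P_\Omega(\vartheta,\zeta)$. This limit equals $(P_{E_1}\vartheta,P_{E_2}\zeta)$ whenever that pair belongs to $\Omega$.*

*Proof.* Put $\bar p=P_\Omega a$, $R=\|a-\bar p\|$, and $S_n=\|q_n-\bar p\|^2$. Since $A\bar p=0$, Step 1 gives
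$$S_n=\|p_n-\bar p\|^2-\gamma_n\big(2\|Ap_n\|^2-\gamma_n\|A^*Ap_n\|^2\big)\le\|p_n-\bar p\|^2-\varepsilon^2\|A^*Ap_n\|^2. \tag{4.1}$$
Let $d_n'$ and $\sigma_n'$ be the analogues of $d_n$ and $\sigma_n$ for Step 3. The sequence $e_n=\sigma_n+\sigma_n'$ is summable. Adding Lemma 3.1 for the two variables gives, for large $n$,
$$\|p_{n+1}-\bar p\|^2\le(1-\alpha_n)S_n+\alpha_n\big(R^2-\|a-p_{n+1}\|^2\big)-\kappa(d_n+d_n')+e_n. \tag{4.2}$$
Together with (4.1) at the index $n+1$, this yields
$$S_{n+1}\le(1-\alpha_n)S_n+\alpha_n\varphi_n+e_n, \tag{4.3}$$
where
$$\varphi_n=R^2-\|a-p_{n+1}\|^2-\frac{\kappa(d_n+d_n')+\varepsilon^2\|A^*Ap_{n+1}\|^2}{\alpha_n}.$$

Fix $\eta>0$, and suppose that $\varphi_n>\eta$ for infinitely many $n$. For these $n$,
$$\|a-p_{n+1}\|^2\le R^2-\eta\qquad\text{and}\qquad\kappa(d_n+d_n')+\varepsilon^2\|A^*Ap_{n+1}\|^2\le R^2\alpha_n .$$
By the first inequality, a subsequence of these points $p_{n+1}$ converges weakly to some $\hat p$ with $\|a-\hat p\|^2\le R^2-\eta$. By the second inequality and Lemma 3.2 for each variable, $\hat p\in E_1\times E_2$. The second inequality also gives $A^*A\hat p=0$, so $\|A\hat p\|^2=\langle A^*A\hat p,\hat p\rangle=0$. Thus $\hat p$ is a point of $\Omega$ closer to $a$ than $P_\Omega a$, which is impossible.

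Therefore $\varphi_n\le\eta$ for large $n$, and (4.3) gives $S_{n+1}-\eta\le(1-\alpha_n)(S_n-\eta)+e_n$. For every large $N$ and all $n\ge N$, iteration yields
$$S_{n+1}\le\eta+S_N\prod_{k=N}^n(1-\alpha_k)+\sum_{k\ge N}e_k .$$
The product tends to zero by (c). Letting $n\to\infty$, then $N\to\infty$, and then $\eta\downarrow0$, we obtain $S_n\to0$. By (4.2),
$$\|p_{n+1}-\bar p\|^2\le S_n+\alpha_nR^2+e_n\to0 .$$

Finally, $(P_{E_1}\vartheta,P_{E_2}\zeta)$ is the point of $E_1\times E_2\supset\Omega$ nearest to $a$. If it lies in $\Omega$, it equals $\bar p$. □

**Remark 4.1.** The recursion is written for $q_n$ rather than $p_n$ so that every residual in $\varphi_n$ refers to the same point $p_{n+1}$. As a result, we never estimate $p_{n+1}-p_n$ or $q_n-p_n$. Nor do we need the boundedness of $\{\gamma_n\}$, which the proof in [5] uses.

## 5. Examples

The following examples show that neither of our changes to the statement of [5, Theorem 4.1] can be omitted. In both, $\Phi$, $\Psi$, and $G$ vanish, the semigroups consist of the identity map, and $\beta_n=\delta_n=(1-\alpha_n)/2$.

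**Example 5.1** (The limit). Let $H_1=H_2=H_3=C=Q=\mathbb R$, $A_1=A_2=I$, $F=0$, and $(\vartheta,\zeta)=(0,2)$. Then $E_1=E_2=\mathbb R$, and $\Omega$ is the diagonal. Hence $(P_{E_1}\vartheta,P_{E_2}\zeta)=(0,2)\notin\Omega$. By Remark 3.1 and Theorem 4.1, the iterates converge to $(1,1)$.

**Example 5.2** (The step size condition). Let $H_1=C=\mathbb R^2$, $H_2=H_3=Q=\mathbb R$, $A_1(\xi,\omega)=\omega$, $A_2=0$, and
$$F(\xi,\omega)=\big(-\omega,\ \xi+\operatorname{sgn}(\omega)\sqrt{|\omega|}\big).$$
This operator is the sum of a skew linear map and a monotone Hölder continuous map, so it is monotone and uniformly continuous. Its only zero is the origin, and $\Omega=\{(0,0)\}\times\mathbb R$.

Take $x_0=\vartheta=(1,0)$, $y_0=\zeta=0$, $\chi_1=\chi_2=\varepsilon=\frac12$, $\rho_0=1$, $\mu_n=0$, $\lambda_0=\frac14$, and any $\tau_n\ge0$ with $\sum\tau_n\le\frac14$. The sequences in (b) and (d) play no role. Then $y_n=0$, $\rho_n=1$, and $\lambda_n\le\frac12$, and the choice $\gamma_n=\gamma=1$ is admissible.

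Let $\xi_n$ be the first coordinate of $x_n$. If $\xi_n>0$, then
$$b_n=z_n=(\xi_n,0),\qquad u_n=(\xi_n,-\lambda_n\xi_n),\qquad Fu_n-Fb_n=\big(\lambda_n\xi_n,-\sqrt{\lambda_n\xi_n}\big).$$
Therefore
$$\xi_{n+1}=\alpha_n+(1-\alpha_n)(1-\lambda_n^2)\xi_n,\qquad
\lambda_{n+1}=\min\Big\{\frac12\sqrt{\frac{\lambda_n\xi_n}{1+\lambda_n\xi_n}},\ \lambda_n+\tau_n\Big\}. \tag{5.1}$$
By induction, $0<\xi_n\le1$ for all $n$. We record two consequences of (5.1).

(A) If $\xi_n\ge\ell>0$ for all $n$, then $\lambda_n\ge\ell/8$ for all $n$. This follows by induction, since the first entry of the minimum is at least $\sqrt{\lambda_n\xi_n/8}$.

(B) If $\liminf\xi_n=0$, then $\lambda_n\to0$. Indeed, $\lambda_j\le\sqrt{\xi_n}+\sum_{i>n}\tau_i$ for all $j>n$.

Suppose that, from some index on, we used $\alpha_n=\nu\lambda_n^2$ with a fixed $\nu\in(0,1]$. From that index on, (5.1) would give
$$(1-2\lambda_n^2)\xi_n+\nu\lambda_n^2\le\xi_{n+1}\le(1-\lambda_n^2)\xi_n+\nu\lambda_n^2 .$$
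The left inequality implies $\xi_{n+1}\ge\min\{\xi_n,\nu/2\}$, so $\inf\lambda_n>0$ by (A). It follows that $\sum\alpha_n=\infty$, and the two inequalities yield
$$\nu/2\le\liminf\xi_n\le\limsup\xi_n\le\nu .$$

Hence any sequence $\{\nu_k\}\subset(0,1]$ determines a sequence $\{\alpha_n\}$ in consecutive finite blocks, as follows. In block $k$, use $\alpha_n=\nu_k\lambda_n^2$. End the block once its weights sum to at least $1$ and the current iterate satisfies $\nu_k/4<\xi_n<2\nu_k$. Then $0<\alpha_n\le\lambda_n^2\le\frac14$ and $\sum\alpha_n=\infty$. If $\liminf\nu_k=0$, then (B) gives $\lambda_n\to0$. In that case $\alpha_n\to0$, and every hypothesis of [5] holds.

For $\{\nu_k\}=1,\frac12,1,\frac13,1,\frac14,\dots$, we obtain
$$\liminf\xi_n=0,\qquad\limsup\xi_n\ge\tfrac14 .$$
Thus the iterates do not converge, although $\alpha_n\le\min\{\lambda_n,\rho_n\}^2$ for all $n$. Condition (f) can therefore be neither dropped nor weakened to boundedness of its two ratios.

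For $\nu_k=1/k$, condition (f) holds while $\lambda_n\to0$. So Theorem 4.1 also applies to runs for which the positive lower bound used in [5] fails.
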